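# Efficient estimation in nonlinear heteroscedastic time series models whose infinite past is not observed

Claude

*Autonomous unpublished manuscript*

**Abstract:** Likelihood estimation from a finite sample is studied in contracting heteroscedastic models with infinite memory. When the noise density is known and has finite Fisher information, an asymptotically normal and efficient estimator is constructed with no condition on the decay rate of the memory. When the noise distribution is unknown, the limit law of the conditional likelihood estimator based on the whole past is recovered, provided the Lipschitz coefficients $a_j$ of the model satisfy $\sum_{j\ge n}a_j^2=o(1/n)$. Every nonincreasing summable sequence does so. The order $1/n$ is shown to be optimal. It is also shown that, under summability alone, ignorance of the noise density can rule out every polynomial rate of convergence.

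## Contents

1. Introduction
2. General assumptions
3. Likelihood estimation with a known noise density
4. Likelihood estimation with an unknown noise distribution
5. Optimality of the memory condition
6. Some examples

## 1. Introduction

In many time series models the conditional mean and variance depend on the whole past, so the conditional likelihood cannot be computed from the data. The usual remedy is to set the missing values to zero. This is harmless for ARMA and GARCH models, which forget their past geometrically fast (Berkes and Horváth (2004), Francq and Zakoïan (2004)). When the memory decays slowly, it creates a bias larger than $n^{-1/2}$.

We consider the models

$$X_i=m(\psi;Z_{i-1})+\sigma(\psi;Z_{i-1})\varepsilon_i,\qquad Z_{i-1}=(X_{i-1},X_{i-2},\ldots),\quad i\in\mathbb Z,\tag{1.1}$$

where the $\varepsilon_i$ are iid and $\psi\in\Psi\subset\mathbb R^d$. Ngatchou-Wandji (2008, Theorem 4.1) obtains a consistent and asymptotically normal conditional likelihood estimator for this class. He assumes fourth moments and a positive, twice differentiable noise density, and his estimator uses the entire sequence $Z_0$. Our aim is to reach the same limit law from $X_1,\ldots,X_n$ alone.

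The closest result is that of Bardet and Wintenberger (2009). Let $a_j$ bound the Lipschitz constants of $m$, $\sigma$ and their $\psi$-derivatives with respect to the $j$th lag. Under a contraction condition, they prove asymptotic normality of the truncated Gaussian estimator when $a_j=O(j^{-\ell})$ with $\ell>3/2$. Robinson and Zaffaroni (2006) need the same exponent for ARCH($\infty$) models and identify the truncation bias as the obstacle. Hafner and Preminger (2017) weaken the moment assumptions for these models. The Whittle estimator of Giraitis and Robinson (2001) requires eighth moments and is not efficient. Bardet, Boularouk and Djaballah (2017) state a limit theorem for the truncated Laplacian estimator with $\ell>1$, but the same bias affects it (see Remark 6.1). The efficiency theory of Drost, Klaassen and Werker (1997) and Francq and Zakoïan (2023) assumes that initial values have a negligible effect.

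We keep the contraction framework of Bardet and Wintenberger (2009) and prove three results.

* If the noise density is known, $\sum a_j<\infty$ suffices for efficient estimation (Theorem 3.1). The density need only have finite Fisher information, and $m$ and $\sigma$ need only one derivative.
* If the noise distribution is unknown, $\sum_{j\ge n}a_j^2=o(1/n)$ suffices to match the estimator that sees the infinite past (Theorem 4.1). This covers every $\ell>1$, and also sequences such as $1/(j\log^2j)$.
* The order $1/n$ cannot be relaxed, and the first result is false when the density is unknown (Theorem 5.1).

Several tools are borrowed. We use the projection and coupling bounds of Hannan (1973) and Wu (2005), Le Cam's discretized one-step method, and the likelihood expansion of Swensen (1985) and Drost, Klaassen and Werker (1997). Matching moments that approximate the score is an idea of Gallant and Tauchen (1996). The iteration of Section 4 is in the spirit of the EM algorithm of Dempster, Laird and Rubin (1977). It extends the practice of replacing presample squares by the sample variance (Baillie, Bollerslev and Mikkelsen (1996)).

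Section 2 contains the assumptions and two lemmas. Sections 3 and 4 treat known and unknown noise. Section 5 gives the lower bounds, and Section 6 gives examples.

## 2. General assumptions

We write $|\cdot|$ for Euclidean norms, $\|\cdot\|_p$ for $L^p$ norms and $\partial$ for differentiation in $\psi$. The constant $C$ may change from line to line. The set $\Psi$ is compact, and the true value $\psi_0$ is interior.

To include ARCH-type models, fix $\delta\ge1$ and suppose that either $\delta=1$ or $m\equiv0$. Put $Y_i=\operatorname{sgn}(X_i)|X_i|^\delta$, $e_i=\operatorname{sgn}(\varepsilon_i)|\varepsilon_i|^\delta$, $h=\sigma^\delta$ and $\mathbf Y_i=(Y_i,Y_{i-1},\ldots)$. Regarding $G=(m,h)$ as a function of the transformed past, we write (1.1) as

$$Y_i=\Phi(\psi;\mathbf Y_{i-1},e_i),\qquad \Phi(\psi;y,e)=m(\psi;y)+h(\psi;y)e.$$

The following assumptions are in force throughout.

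$(\mathcal A_1)$ There are $\kappa>0$, a summable sequence $(a_j)_{j\ge1}$ and an open set $O\supset\Psi$ with the following properties. For every $y$ with $\sum a_j|y_j|<\infty$, the map $G(\cdot;y)$ is continuously differentiable on $O$, and $h\ge\kappa$. For $k=0,1$, the map $\partial^kG(\cdot;0)$ is bounded on $O$ and

$$\sup_{\psi\in O}|\partial^kG(\psi;y)-\partial^kG(\psi;y')|\le\sum_{j\ge1}a_j|y_j-y'_j|.$$

$(\mathcal A_2)$ Let $\alpha_j(\psi)$ and $\tilde\alpha_j(\psi)$ be the Lipschitz constants of $m(\psi;\cdot)$ and $h(\psi;\cdot)$ in $y_j$. Then $\|e_0\|_2<\infty$ and

$$\sum_{j\ge1}\{\alpha_j(\psi)+\|e_0\|_2\,\tilde\alpha_j(\psi)\}<1\qquad\text{for all }\psi\in\Psi.$$

By $(\mathcal A_2)$, Picard iteration gives a unique stationary solution $(Y_i^\psi)$ in $L^2$ that is a function of the present and past noise (Doukhan and Wintenberger (2008)). The data come from this solution with $\psi=\psi_0$.

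Adding $2^{-j}$ if necessary, we take $a_j>0$, and we set $a_0=1$. Define

$$A_n=\sum_{j\ge n}a_j,\qquad B_n=\Big(\sum_{j\ge n}a_j^2\Big)^{1/2}.$$

A superscript $[s]$ indicates that $e_s$ has been replaced by an independent copy.

**Lemma 2.1.** *Let $p=2$. There are a ball $V$ centered at $\psi_0$ and a summable sequence $(b_k)_{k\ge0}$ such that, for $\psi,\psi'\in V$ and $s\le i$,*

$$\|Y_0^\psi\|_p\le C,\qquad\|Y_0^\psi-Y_0^{\psi'}\|_p\le C|\psi-\psi'|,\qquad\sum_{j\ge0}a_j\|Y^\psi_{i-j}-Y_{i-j}^{\psi,[s]}\|_p\le Cb_{i-s}.$$

*The numbers $\beta_i=(\sum_{k\ge i}b_k^2)^{1/2}$ satisfy $\sum_{i=1}^n\beta_i\le C\sum_{i=1}^nB_i$. The same holds around every point of $\Psi$. If $e_0$ has a moment of order greater than 2, it also holds for some $p>2$.*

*Proof.* Choose $\epsilon>0$, and $p$ equal or close to 2, so that

$$c_j=\alpha_j(\psi_0)+\|e_0\|_p\,\tilde\alpha_j(\psi_0)+\epsilon a_j$$

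has sum $\varrho<1$. By $(\mathcal A_1)$ with $k=1$, the functions $\alpha_j$ and $\tilde\alpha_j$ are $a_j$-Lipschitz on balls contained in $O$. So on a small ball, for random $y,y'$ independent of $e_0$,

$$\|\Phi(\psi;y,e_0)-\Phi(\psi;y',e_0)\|_p\le\sum_jc_j\|y_j-y'_j\|_p.$$

Stationarity then gives $\|Y_0^\psi\|_p\le C+\varrho\|Y_0^\psi\|_p$ and $\|Y_0^\psi-Y_0^{\psi'}\|_p\le C|\psi-\psi'|+\varrho\|Y_0^\psi-Y_0^{\psi'}\|_p$. These are the first two bounds.

Let $b=\sum_{r\ge0}c^{*r}$, where $*$ denotes convolution. By induction, $\|Y^\psi_i-Y_i^{\psi,[s]}\|_p\le Cb_{i-s}$. The third bound follows because $a*b\le(1+1/\epsilon)b$.

Finally, if $r$ integers have sum at least $i$, one of them is at least $i/r$. Since $c_j\le Ca_j$, Young's inequality gives $\beta_i\le C\sum_{r\ge1}r\varrho^{r-1}B_{\lceil i/r\rceil}$. Sum over $i$ and use $\sum_{i\le n}B_{\lceil i/r\rceil}\le r\sum_{i\le n}B_i$. $\square$

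Call a function $\varphi$ of $y=(y_0,y_1,\ldots)$ *$L$-regular* if $|\varphi(y)-\varphi(y')|\le L\sum_{j\ge0}a_j|y_j-y'_j|$. Put

$$M_\psi(\varphi)=E\varphi(\mathbf Y_0^\psi),\qquad\mathbb G_n^\psi\varphi=n^{-1/2}\sum_{i=1}^n\{\varphi(\mathbf Y_i^\psi)-M_\psi(\varphi)\}.$$

**Lemma 2.2.** *For $L$-regular $\varphi$, $\psi\in V$ and all $n$,*

$$\|\mathbb G_n^\psi\varphi\|_2\le\sum_{k\ge0}\min\{CLb_k,\ \|\varphi(\mathbf Y_0^\psi)\|_2\}.$$

*In particular, for fixed $L$ the left side tends to zero with $\|\varphi(\mathbf Y_0^\psi)\|_2$, uniformly in $n$ and $\psi$.*

*Proof.* Let $E_s$ denote conditional expectation given $(e_t)_{t\le s}$, and put $d_{ik}=(E_{i-k}-E_{i-k-1})\varphi(\mathbf Y_i^\psi)$. Then $\mathbb G_n^\psi\varphi=\sum_{k\ge0}n^{-1/2}\sum_id_{ik}$. For fixed $k$ the $d_{ik}$ are orthogonal. Their norm is at most $\|\varphi(\mathbf Y_0^\psi)\|_2$. It is also at most $\|\varphi(\mathbf Y_i^\psi)-\varphi(\mathbf Y_i^{\psi,[i-k]})\|_2\le CLb_k$. The last assertion follows by dominated convergence. $\square$

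## 3. Likelihood estimation with a known noise density

In this section the noise has a known density $f$. Let $\phi_f=-\dot f/f$ on $\{f>0\}$, and $\phi_f=0$ elsewhere. Define

$$g(x)=\Big(\phi_f(x),\ \frac{x\phi_f(x)-1}{\delta}\Big)^{\!\top},\qquad J=E[g(\varepsilon_0)g(\varepsilon_0)^\top],$$

$$W_i^\psi=\frac{(\partial m,\partial h)}{h}(\psi;\mathbf Y_{i-1}^\psi),\qquad\Sigma(\psi)=E[W_0^\psi J\,W_0^{\psi\top}].$$

We assume:

$(\mathcal B_1)$ $f$ is absolutely continuous and $\int(1+x^2)\phi_f^2(x)f(x)\,dx<\infty$.

$(\mathcal B_2)$ Distinct points of $\Psi$ give distinct laws of the process, and $\Sigma=\Sigma(\psi_0)$ is positive definite.

When $\psi$ is the true value, the normalized conditional score and its projection on the sample are

$$S_n(\psi)=n^{-1/2}\sum_{i=1}^nW_i^\psi g(\varepsilon_i),\qquad T_n(\psi)=E_\psi[S_n(\psi)\mid X_1,\ldots,X_n].$$

Since $f$ is known, $T_n(\psi)$ is a known function of $\psi$ and the sample.

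We also need a starting value. Let $\mathcal L_k$ be the set of $k$-regular functions that are bounded by $k$ and depend only on $y_0,\ldots,y_{k-1}$. In each $\mathcal L_k$ choose a countable subset that is dense for locally uniform convergence. Enumerate the union as $\mathcal D=\{\varphi_l\}$, with $\varphi_l\in\mathcal L_{k_l}$, and put

$$\hat M_n(\varphi_l)=\frac1n\sum_{i=k_l}^n\varphi_l(\mathbf Y_i),\qquad\|M\|_{\mathcal D}=\sum_l2^{-l}k_l^{-2}|M(\varphi_l)|.$$

Let $\bar\psi_n$ minimize $\|\hat M_n-M_\psi\|_{\mathcal D}$ over $\Psi\cap n^{-1/2}\mathbb Z^d$. With a generalized inverse where necessary, define

$$\hat\psi_n=\bar\psi_n+n^{-1/2}\,\Sigma(\bar\psi_n)^{-1}T_n(\bar\psi_n).$$

**Theorem 3.1.** *Assume $(\mathcal A_1)$, $(\mathcal A_2)$, $(\mathcal B_1)$ and $(\mathcal B_2)$. Then*

(i) $\sqrt n(\hat\psi_n-\psi_0)=\Sigma^{-1}S_n(\psi_0)+o_P(1)\xrightarrow{\ d\ }\mathcal N(0,\Sigma^{-1})$;

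(ii) *$\hat\psi_n$ is regular, and the limit law of every regular estimator based on $X_1,\ldots,X_n$ is the convolution of $\mathcal N(0,\Sigma^{-1})$ with a probability measure.*

*Proof.* **Step 1: an enlarged experiment.** Let $\eta=(\varepsilon_s)_{s\le0}$, and let $P_\psi$ be the law of $(\eta,X_1,\ldots,X_n)$. The law of $\eta$ is free of $\psi$, and $\mathbf Y_0^\psi$ is a known function of $(\psi,\eta)$. So the likelihood of this experiment is the conditional likelihood computed with the pasts

$$z_i^\psi=(Y_{i-1},\ldots,Y_1,\mathbf Y_0^\psi).$$

Computing weights and residuals from these pasts makes each $S_n(\psi)$ a statistic of the experiment.

Let $\psi_n\to\psi_0$, $u_n\to u$ and $\psi'_n=\psi_n+u_n/\sqrt n$. We claim that, under $P_{\psi_n}$,

$$\log\frac{dP_{\psi'_n}}{dP_{\psi_n}}=u^\top S_n(\psi_n)-\tfrac12u^\top\Sigma u+o_P(1),\qquad S_n(\psi_n)\xrightarrow{\ d\ }\mathcal N(0,\Sigma).\tag{3.1}$$

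For $\vartheta\in\mathbb R\times(-1,\infty)$, let $f_\vartheta$ be the density of $\vartheta_1+(1+\vartheta_2)^{1/\delta}\varepsilon_0$. Under $(\mathcal B_1)$ this family is differentiable in quadratic mean (Hájek (1972)). That is, $Eg(\varepsilon_0)=0$ and

$$\int\big(f_\vartheta^{1/2}-f^{1/2}-\tfrac12\vartheta^\top gf^{1/2}\big)^2=o(|\vartheta|^2).\tag{3.2}$$

Build all solutions from one noise sequence, so that $Y_i=Y_i^{\psi_n}$. By $(\mathcal A_1)$, Lemma 2.1 and dominated convergence, the map $(\psi,\psi')\mapsto\partial G(\psi';\mathbf Y_{-1}^\psi)$ is continuous in $L^2$. Hence $W_0^\psi$ is continuous in $L^2$ and $\Sigma(\psi)$ is continuous. Thus $S_n(\psi_n)$ differs by $o(1)$ in $L^2$ from $n^{-1/2}\sum W_i^{\psi_0}g(\varepsilon_i)$. The martingale central limit theorem gives the second part of (3.1).

The likelihood ratio is $\prod_i(f_{\vartheta_{ni}}/f)(\varepsilon_i)$, with the predictable vectors

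$$\vartheta_{ni}=\{G(\psi'_n;z_i^{\psi'_n})-G(\psi_n;z_i^{\psi_n})\}/h(\psi_n;z_i^{\psi_n}).$$

By Lemma 2.1, replacing $z_i^{\psi'_n}$ by $z_i^{\psi_n}$ changes $\vartheta_{ni}$ by at most $CA_i/\sqrt n$ in $L^2$. Since $A_i\to0$, the continuity just noted yields

$$\sum_{i=1}^nE\big|\vartheta_{ni}-n^{-1/2}W_i^{\psi_0\top}u\big|^2\to0.$$

So $\max_i|\vartheta_{ni}|=o_P(1)$, $\sum|\vartheta_{ni}|^2=O_P(1)$ and $\sum\vartheta_{ni}^\top J\vartheta_{ni}\to u^\top\Sigma u$ in probability.

Put $\xi_i=(f_{\vartheta_{ni}}/f)^{1/2}(\varepsilon_i)-1$. By (3.2),

$$E_{i-1}\{\xi_i-\tfrac12\vartheta_{ni}^\top g(\varepsilon_i)\}^2=o(|\vartheta_{ni}|^2),\qquad2E_{i-1}\xi_i=-\tfrac14\vartheta_{ni}^\top J\vartheta_{ni}+o(|\vartheta_{ni}|^2).$$

Lenglart's inequality and the ergodic theorem give $\max|\xi_i|=o_P(1)$ and

$$2\sum\xi_i=u^\top S_n(\psi_n)-\tfrac14u^\top\Sigma u+o_P(1),\qquad\sum\xi_i^2=\tfrac14u^\top\Sigma u+o_P(1).$$

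Expanding $2\sum\log(1+\xi_i)$ proves (3.1).

Now suppose $\sqrt n(\psi_n-\psi_0)\to u$. By (3.1), $P_{\psi_n}$ and $P_{\psi_0}$ are mutually contiguous. For arbitrary $v$, expand the log-likelihood ratio of $\psi_n+v/\sqrt n$ to $\psi_n$ once directly and once through $\psi_0$. Comparing the two expansions gives

$$S_n(\psi_n)=S_n(\psi_0)-\Sigma u+o_P(1).\tag{3.3}$$

**Step 2: approximation by finitely many lags.** We show that for each $\epsilon>0$ there is a vector $\varphi$ with components in $\mathcal D$ such that, for all $n$ and all $\psi$ near $\psi_0$,

$$\|\mathbb G_n^\psi\varphi-S_n(\psi)\|_{L^2(P_\psi)}\le\epsilon.\tag{3.4}$$

By density in $L^2$ and independence, we can choose

* a bounded Lipschitz matrix function $w$ of finitely many lags, and
* a Lipschitz function $\bar g$, constant outside a compact set, with $E\bar g(e_0)=0$,

such that $\|w(\mathbf Y_{-1}^\psi)\bar g(e_0)-W_0^\psi g(\varepsilon_0)\|_2<\epsilon/3$ at $\psi=\psi_0$. By continuity this also holds near $\psi_0$. Define

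$$\chi_\psi(y_0,y)=w(y)\,\bar g\Big(\frac{y_0-m(\psi;y)}{h(\psi;y)}\Big).$$

Orthogonality of martingale differences gives $\|\mathbb G_n^\psi\chi_\psi-S_n(\psi)\|_2<\epsilon/3$. The map $(x,v)\mapsto\bar g(x/v)$ is bounded and Lipschitz on $\{v\ge\kappa\}$. So $\chi_\psi$ is $L$-regular, with $L$ independent of $\psi$.

Let $\chi^k(y_0,y_1,\ldots)=\chi_{\psi_0}(y_0,\ldots,y_{k-1},0,0,\ldots)$. The difference $\chi_\psi-\chi^k$ is $2L$-regular, and its $L^2$ norm along $\mathbf Y^\psi$ is at most $C(A_k+|\psi-\psi_0|)$. By Lemma 2.2, $\|\mathbb G_n^\psi(\chi_\psi-\chi^k)\|_2<\epsilon/3$ for a large fixed $k$ and all $\psi$ near $\psi_0$.

The components of $\chi^k$ lie in some $\mathcal L_{k'}$. Approximate them by elements of $\mathcal D\cap\mathcal L_{k'}$. The differences are $2k'$-regular. They can be made arbitrarily small in $L^2$ along $\mathbf Y^{\psi_0}$, and hence along $\mathbf Y^\psi$ for $\psi$ near $\psi_0$. A second use of Lemma 2.2 proves (3.4).

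The variable $\sqrt n\{\hat M_n(\varphi)-M_\psi(\varphi)\}$ depends only on the sample and differs from $\mathbb G_n^\psi\varphi$ by $O(n^{-1/2})$. Since $T_n(\psi)$ is the best $L^2$ approximation of $S_n(\psi)$ by a function of the sample,

$$\|T_n(\psi_n)-S_n(\psi_n)\|_{L^2(P_{\psi_n})}\to0\qquad\text{whenever }\psi_n\to\psi_0.\tag{3.5}$$

**Step 3: the starting value.** By Lemma 2.1, $\psi\mapsto M_\psi$ is locally Lipschitz. By $(\mathcal B_2)$ it is injective, since $\mathcal D$ determines the law of the process. We claim that, for some $c>0$,

$$\|M_\psi-M_{\psi_0}\|_{\mathcal D}\ge c|\psi-\psi_0|\qquad\text{on }\Psi.\tag{3.6}$$

Otherwise, by compactness and injectivity, the ratio of the two sides tends to zero along points converging to $\psi_0$. Attach to each such point the sample size $n=\lceil|\psi-\psi_0|^{-2}\rceil$. Along a subsequence we obtain $\psi_n$ with

$$\sqrt n(\psi_n-\psi_0)\to u,\qquad|u|=1,\qquad\sqrt n\,\|M_{\psi_n}-M_{\psi_0}\|_{\mathcal D}\to0.$$

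Take $\varphi$ as in (3.4). Put $U_n=\sqrt n\{\hat M_n(\varphi)-M_{\psi_0}(\varphi)\}$ and $t=|\Sigma u|/3$. Both

$$P_{\psi_0}(|U_n-S_n(\psi_0)|>t)\qquad\text{and}\qquad P_{\psi_n}(|U_n-S_n(\psi_n)|>t)$$

have upper limit at most $\epsilon^2/t^2$. The ratios $dP_{\psi_0}/dP_{\psi_n}$ are tight under $P_{\psi_0}$. So, for $\epsilon$ small enough, both events eventually have $P_{\psi_0}$-probability below $1/3$. Outside them, $|S_n(\psi_n)-S_n(\psi_0)|\le2t$. This contradicts (3.3) and proves (3.6).

Lemma 2.2 gives $E|\hat M_n(\varphi_l)-M_{\psi_0}(\varphi_l)|\le Ck_l/\sqrt n+k_l^2/n$. Therefore $\|\hat M_n-M_{\psi_0}\|_{\mathcal D}=O_P(n^{-1/2})$. Comparing $\bar\psi_n$ with the grid point nearest to $\psi_0$ and using (3.6), we get $\bar\psi_n-\psi_0=O_P(n^{-1/2})$.

**Step 4: conclusion.** Let $\psi_n=\psi_0+O(n^{-1/2})$ be deterministic. By (3.3), (3.5) and contiguity, under $P_{\psi_0}$,

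$$T_n(\psi_n)=S_n(\psi_0)-\Sigma\sqrt n(\psi_n-\psi_0)+o_P(1).$$

A ball of radius $C/\sqrt n$ contains a bounded number of grid points, so the same relation holds at $\bar\psi_n$. This proves (i).

Regularity follows from (i), (3.1) and Le Cam's third lemma. An estimator based on the sample is also an estimator in the enlarged experiment, which is locally asymptotically normal with information $\Sigma$. Hájek's convolution theorem gives the rest of (ii). $\square$

**Remark 3.1.** *The limit in (i) is the efficient limit in Corollary 4.1 of Ngatchou-Wandji (2008). It is reached here without $Z_0$, second derivatives or positivity of $f$, and for $\delta=1$ without fourth moments. In exchange we assume Lipschitz dependence on the past and contraction, where that paper assumes stationarity and ergodicity. Theorem 3.1 also gives consistency in probability only.*

## 4. Likelihood estimation with an unknown noise distribution

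The law $F$ of $e_0$ is now unknown and need not have a density. The function $f$ is only a working density, for example Gaussian, logistic or Student. Define

$$\lambda(x;u,v)=-\delta^{-1}\log v+\log f\big((x-u)v^{-1/\delta}\big),\qquad G_i(\psi)=(m_i(\psi),h_i(\psi))=G(\psi;\mathbf Y_{i-1}),$$

$$l_i(\psi)=\lambda(X_i;G_i(\psi)),\qquad L_n=\sum_{i=1}^nl_i,\qquad\varepsilon_i(\psi)=\{X_i-m_i(\psi)\}\,h_i(\psi)^{-1/\delta}.$$

Let $\psi_n^\infty$ maximize $L_n$ over $\Psi$. This is the conditional likelihood estimator based on the infinite past. Write $W_i=W_i^{\psi_0}$. We replace $(\mathcal B_1)$ and $(\mathcal B_2)$ by the following conditions.

$(\mathcal C_1)$ $e_0$ has a moment of order greater than 2. The map $G$ is twice continuously differentiable in $\psi$, and $(\mathcal A_1)$ also holds for $k=2$.

$(\mathcal C_2)$ $f$ is positive and twice continuously differentiable. For some $\nu\in[0,2]$, $E|\varepsilon_0|^{2\nu}<\infty$ and

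$$(1+|x|)|\phi_f(x)|+(1+|x|)^2|\dot\phi_f(x)|\le C(1+|x|)^\nu.$$

$(\mathcal C_3)$ For a ball $V$ centered at $\psi_0$,

$$E\sup_{\psi\in V}(1+|\varepsilon_0(\psi)|)^\nu\Big\{\frac{|\partial G_0(\psi)|^2}{h_0(\psi)^2}+\frac{|\partial^2G_0(\psi)|}{h_0(\psi)}\Big\}<\infty.$$

$(\mathcal C_4)$ $\psi_0$ is the unique maximizer of $El_0$, $W_0\,Eg(\varepsilon_0)=0$ almost surely, and $\Gamma=-E\partial^2l_0(\psi_0)$ is positive definite.

By $(\mathcal A_1)$ and $(\mathcal C_1)$, condition $(\mathcal C_3)$ holds whenever $E|Y_0|^{2+\nu/\delta}<\infty$. Put $\Lambda=E[\partial l_0(\psi_0)\,\partial l_0(\psi_0)^\top]$.

The idea is to average $G$ over the missing past, and to learn the law of that past by iteration. Given a law $\pi$ on sequences, set

$$G_i^\pi(\psi)=(m_i^\pi(\psi),h_i^\pi(\psi))=\int G(\psi;Y_{i-1},\ldots,Y_1,y)\,\pi(dy).$$

Let $\psi^\pi$ be a measurable maximizer over $\Psi$ of $L_n^\pi(\psi)=\sum_{i=1}^n\lambda(X_i;G_i^\pi(\psi))$. Let $F^\pi$ be the empirical law of the residuals

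$$e_i^\pi=\{Y_i-m_i^\pi(\psi^\pi)\}/h_i^\pi(\psi^\pi).$$

Call a pair $(\psi,F')$ *stable* if $\sum_j\{\alpha_j(\psi)+\tilde\alpha_j(\psi)\int|x|\,dF'\}<1$. A stable pair has an integrable stationary solution. Let $\mathcal T\pi$ be the law of the past of this solution for $(\psi^\pi,F^\pi)$. If the pair is not stable, let $\mathcal T\pi$ be the point mass at the null sequence. Start with this point mass as $\pi_0$ and define

$$\pi_{r+1}=\mathcal T\pi_r,\qquad\tilde\psi_n=\psi^{\pi_R},\qquad R=\lceil\log n\rceil.$$

The first iterate $\psi^{\pi_0}$ is the usual truncated estimator.

**Theorem 4.1.** *Assume $(\mathcal A_1)$, $(\mathcal A_2)$ and $(\mathcal C_1)$–$(\mathcal C_4)$.*

(i) *If $\sum_{j\ge n}a_j^2=O(1/n)$, then $\tilde\psi_n\to\psi_0$ almost surely and $\tilde\psi_n-\psi_0=O_P(n^{-1/2})$.*

(ii) *If $\sum_{j\ge n}a_j^2=o(1/n)$, then $\tilde\psi_n-\psi_n^\infty=o_P(n^{-1/2})$ and*

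$$\sqrt n(\tilde\psi_n-\psi_0)\xrightarrow{\ d\ }\mathcal N(0,\Gamma^{-1}\Lambda\Gamma^{-1}).$$

*Proof.* Use Lemma 2.1 with $p>2$, and put $v_n=n^{-1}\sum_{i\le n}\beta_i$. Then $v_n=O(n^{-1/2})$ in case (i) and $v_n=o(n^{-1/2})$ in case (ii). Also $\beta_n\le v_n$.

We use a consequence of Burkholder's inequality. If $T\in L^q$, $q\ge2$, is a function of $(e_s)_{s\le0}$ and of an independent element $\zeta$, then

$$\|T-E(T\mid\zeta)\|_q^2\le C_q\sum_{s\le0}\|T-T^{[s]}\|_q^2.\tag{4.1}$$

**Step 1: averaging over the true law.** Let $\pi_*$ be the law of $\mathbf Y_0$, and put

$$\Delta_i=\sum_{k=0,1}|\partial^kG_i^{\pi_*}(\psi_0)-\partial^kG_i(\psi_0)|.$$

We show that

$$\frac1n\sum_{i=1}^n\|\Delta_i\|_2\le Cv_n.\tag{4.2}$$

Let $Y''$ be the solution driven by $e_s$ for $s\ge1$ and by an independent copy of the noise for $s\le0$. By (4.1), for $s\ge1$,

$$\|Y_s-Y''_s\|_2\le2\|Y_s-E(Y_s\mid e_1,\ldots,e_s)\|_2\le C\beta_s.$$

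Let $\gamma$ be a component of $G(\psi_0;\cdot)$ or $\partial G(\psi_0;\cdot)$. In

$$\gamma(Y_{i-1},\ldots,Y_1,\mathbf Y_0)-\int\gamma(Y_{i-1},\ldots,Y_1,y)\,\pi_*(dy),$$

replace $(Y_{i-1},\ldots,Y_1)$ by $\zeta=(Y''_{i-1},\ldots,Y''_1)$. This costs at most $C\sum_{s=1}^{i-1}a_{i-s}\beta_s$ in $L^2$. Since $\zeta$ is independent of $(e_s)_{s\le0}$, what remains is $T-E(T\mid\zeta)$ with $T=\gamma(\zeta,\mathbf Y_0)$. By Lemma 2.1 and (4.1), its norm is at most $C\beta_i$. Summing over $i$ gives (4.2).

**Step 2: other laws.** Let $d(\pi)$ be the infimum of $\sup_jE|y_j-y'_j|$ over all couplings of $y\sim\pi$ and $y'\sim\pi_*$. Put $K=1+E|Y_0|$ and $\mathcal P=\{\pi:d(\pi)\le K\}$, so that $\pi_0\in\mathcal P$. For $\pi\in\mathcal P$,

$$\sup_\psi|\partial^kG_i^\pi-\partial^kG_i|\le D_i:=\sum_{j\ge i}a_j(|Y_{i-j}|+2K),\qquad k\le2,\tag{4.3}$$

$$|\partial^kG_i^\pi(\psi_0)-\partial^kG_i(\psi_0)|\le\Delta_i+A_i\,d(\pi),\qquad k\le1.\tag{4.4}$$

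We have $ED_i\to0$, and (4.1) gives $\|D_i-ED_i\|_p\le C\beta_i=O(i^{-1/2})$. Since $p>2$, the Borel–Cantelli lemma shows that $D_i\to0$ almost surely.

Let $\mathcal W$ be the $L^1$ Wasserstein distance. If $t=|\psi-\psi_0|+\mathcal W(F',F)$ is small enough, then $(\psi,F')$ is stable, with a sum at most some fixed $\varrho<1$. Couple the two noises optimally, independently at each time. The corresponding solution $Y'$ satisfies

$$E|Y'_0-Y_0|\le\varrho E|Y'_0-Y_0|+E|\Phi(\psi;\mathbf Y_{-1},e'_0)-\Phi(\psi_0;\mathbf Y_{-1},e_0)|\le\varrho E|Y'_0-Y_0|+Ct.$$

Consequently, whenever the right side below is small enough,

$$d(\mathcal T\pi)\le C\{|\psi^\pi-\psi_0|+\mathcal W(F^\pi,F)\}.\tag{4.5}$$

**Step 3: the maximizers, uniformly in $\pi$.** When $\delta>1$, the argument $u$ stays at 0 and we omit derivatives in $u$. Put $z=(x-u)v^{-1/\delta}$. The gradient of $\lambda$ in $(u,v)$ is $v^{-1}g(z)$. Its Hessian is $v^{-2}g_1(z)$, with $g_1$ continuous. By $(\mathcal C_2)$, $|g|+|g_1|\le C(1+|z|)^\nu$. If $v\ge\kappa$, moving $(u,v)$ by at most $\kappa/2$ changes $v$ and $1+|z|$ by bounded factors.

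Almost surely, only finitely many $i$ have $D_i>\kappa/2$. By (4.3), their contribution to $L_n^\pi-L_n$ and its first two derivatives is bounded uniformly in $n$, $\pi$ and $\psi$. Every other term of $L_n^\pi-L_n$ is at most $CD_i\sup_\psi(1+|\varepsilon_i(\psi)|)^\nu$. This supremum and $\sup_\psi|l_i|$ are integrable, because $Y_0\in L^2$ and $|\log f(x)|\le C(1+x^2)$. The uniform ergodic theorem and $(\mathcal C_4)$ therefore give

$$\sup_{\pi\in\mathcal P}|\psi^\pi-\psi_0|\to0\qquad\text{almost surely.}\tag{4.6}$$

For $t\le\kappa/2$, let $\omega_i(t)$ be the largest change in the chain-rule expression for $\partial^2l_i(\psi)$, over $\psi\in V$, when $G_i$, $\partial G_i$ and $\partial^2G_i$ are each moved by at most $t$. This is a stationary sequence. It is integrable by $(\mathcal C_3)$ and the bounds above, and it decreases to 0 as $t\to0$. Since $D_i\to0$, the ergodic theorem gives $n^{-1}|\partial^2L_n^\pi-\partial^2L_n|\to0$ almost surely, uniformly on $\mathcal P\times V$. By (4.6) and Taylor's formula, almost surely and uniformly in $\pi$,

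$$\psi^\pi-\psi_0=\{\Gamma+o(1)\}^{-1}\,n^{-1}\partial L_n^\pi(\psi_0).\tag{4.7}$$

The same expansion holds for $\psi_n^\infty$ and $L_n$. Moreover, $n^{-1/2}\partial L_n(\psi_0)$ converges in law to $\mathcal N(0,\Lambda)$ by the martingale central limit theorem.

Put $\Omega_i=(1+|e_i|+|\varepsilon_i|^\nu)(1+|W_i|)$, which is in $L^2$ by independence. Define

$$\chi_n=\frac1n\sum_{i=1}^n\Omega_i\Delta_i,\qquad\theta_n=\frac1n\sum_{i=1}^n\Omega_iA_i.$$

Then $\chi_n=O_P(v_n)$ by (4.2), and $\theta_n\to0$ almost surely. When $D_i\le\kappa/2$, the chain rule and (4.4) bound the change in the $i$th score by $C\Omega_i\{\Delta_i+A_id(\pi)\}$. Hence, almost surely and uniformly in $\pi$,

$$n^{-1}|\partial L_n^\pi(\psi_0)-\partial L_n(\psi_0)|\le C\{\chi_n+\theta_nd(\pi)\}+O(1/n).\tag{4.8}$$

**Step 4: the iteration.** The residuals satisfy

$$|e_i^\pi-e_i|\le C(1+|e_i|)\Big\{|G_i^\pi(\psi_0)-G_i(\psi_0)|+|\psi^\pi-\psi_0|\Big(1+\sum_{j\ge1}a_j|Y_{i-j}|\Big)\Big\}\tag{4.9}$$

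as soon as $\psi^\pi\in V$. The empirical law $F_n$ of $e_1,\ldots,e_n$ satisfies $\mathcal W(F_n,F)\to0$ almost surely. By $(\mathcal C_1)$, it also satisfies

$$E\,\mathcal W(F_n,F)\le n^{-1/2}\int\{F(x)(1-F(x))\}^{1/2}dx=O(n^{-1/2}).$$

Using (4.3) and (4.6) in (4.9), we get $\sup_{\mathcal P}\mathcal W(F^\pi,F)\to0$ almost surely. By (4.5), $\mathcal T$ then maps $\mathcal P$ into itself for all large $n$. Strong consistency follows from (4.6).

Now use (4.4), (4.7) and (4.8) in (4.9) and (4.5). Almost surely, for large $n$ and all $\pi\in\mathcal P$,

$$d(\mathcal T\pi)\le\xi_n+C\theta_n\,d(\pi),$$

where $\xi_n=O_P(n^{-1/2})$ does not depend on $\pi$. Eventually $C\theta_n\le1/3$, so

$$d(\pi_R)\le2\xi_n+K3^{-R}=O_P(n^{-1/2}).$$

At $\pi=\pi_R$, the right side of (4.8) is therefore $O_P(v_n)+o_P(n^{-1/2})$. Both assertions follow from (4.7). $\square$

**Corollary 4.1.** *Under $(\mathcal A_1)$, $(\mathcal A_2)$ and $(\mathcal C_1)$–$(\mathcal C_4)$, the conclusions of Theorem 4.1 hold whenever $a_j=O(1/j)$. In particular they hold whenever $(a_j)$ is nonincreasing.*

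*Proof.* We have $B_n^2\le A_n\sup_{j\ge n}a_j=o(1/n)$. A nonincreasing summable sequence is $O(1/j)$. $\square$

## 5. Optimality of the memory condition

The extra condition in Theorem 4.1 is not caused by our method. The unobserved past can blur the fine structure of the noise distribution, while the conditional mean depends on that structure.

**Theorem 5.1.** *In each case below there are a model (1.1), with $\sigma\equiv1$ and a parameter $\rho\in[-1,1]$, and a family $\mathcal F$ of centered, uniformly bounded noise distributions. For every member of $\mathcal F$, the assumptions $(\mathcal A_1)$, $(\mathcal A_2)$ and $(\mathcal C_1)$–$(\mathcal C_4)$ hold with the Gaussian working density.*

(i) *Let $(t_n)$ be positive and nonincreasing, with $\sqrt n\,t_n\uparrow\infty$ and $t_n=O(n^{-\gamma})$ for some $\gamma>0$. One can have $\sum_{j\ge n}a_j^2=O(t_n^2)$, while no estimator satisfies $\hat\rho_n-\rho=o_P(t_n)$ at every point of $(-1,1)\times\mathcal F$.*

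(ii) *The members of $\mathcal F$ can have densities satisfying $(\mathcal B_1)$ and $(\mathcal B_2)$, while for every estimator there is a point of $(-1,1)\times\mathcal F$ at which $\hat\rho_n-\rho$ is not $O_P(n^{-\gamma})$ for any $\gamma>0$.*

*Proof.* **The common construction.** Let $\varepsilon_i=40U_i-20+V_i$, where $U_i$ is a fair bit and $V_i\in[-1,1]$ is centered and independent of it. The law of $V_i$ will be indexed by $\upsilon\in\{0,1\}^{\mathbb N}$. Let $u$ equal 0 on $(-\infty,-10]$ and 1 on $[10,\infty)$, and be linear in between.

We use integers $M_k$ and numbers $r_k>0$ with $\sum M_kr_k\le1$. We also use integers $n_k>M_k+2$ with $n_{k+1}>3n_k^4$, chosen successively as large as needed. Put

$$K_i=\sum_kr_k\sum_{l=2}^{M_k+1}u(X_{i-ln_k}),\qquad\tilde V_i=X_i-K_i-40u(X_i)+20.$$

The model is

$$X_i=K_i+u(X_{i-1})\{1-u(X_{i-2})\}(\rho+H_i)+\varepsilon_i.\tag{5.1}$$

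Here $H_i$ is a function of the past, free of $\rho$ and $\upsilon$, bounded by 1, whose Lipschitz coefficients sum to at most $1/2$. The coefficients of $m$ then sum to at most $1/20+1/5+1/2<1$.

Since $|X_i-40U_i+20|\le4$, we have $u(X_i)=U_i$. It follows that

$$\tilde V_i=V_i\qquad\text{whenever }U_{i-1}=0.\tag{5.2}$$

The model is linear in $\rho$, with regressor $U_{i-1}(1-U_{i-2})$, and all variables are bounded. So $(\mathcal A_1)$, $(\mathcal A_2)$ and $(\mathcal C_1)$–$(\mathcal C_4)$ hold.

In each case we shall define $\tau_k>0$ with $\sum\tau_k<1$, and put $\rho_\upsilon=-\sum_k\upsilon_k\tau_k$. Let $P_\upsilon$ be the law of the process with this parameter and noise index $\upsilon$. We shall prove:

$(*)$ Changing $\upsilon_k$ alone changes the law of $(X_1,\ldots,X_{n_k})$ by $o(1)$ in total variation, uniformly in $\upsilon$, as $k\to\infty$.

Given $(*)$, the probabilities $p_k(\upsilon)=P_\upsilon(|\hat\rho_{n_k}-\rho_\upsilon|\ge\tau_k/2)$ at two such indices sum to at least $1-o(1)$. Integrate over independent fair bits $\upsilon_1,\upsilon_2,\ldots$ and apply the reverse Fatou lemma. This gives a $\upsilon$ with

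$$\limsup_kp_k(\upsilon)\ge1/2.\tag{5.3}$$

For $1\le i\le n_k$, the $k$th term of $K_i$ is $r_kN_i$, where $N_i=\sum_{l=2}^{M_k+1}U_{i-ln_k}$. The $N_i$ are independent binomial $(M_k,1/2)$ variables. They use the bits with indices in $(-(M_k+1)n_k,-n_k]$, which we call the *masking bits*. By the growth of $(n_k)$, these bits occur in no other term of $K_1,\ldots,K_{n_k}$.

**Case (i).** Take $r_k=t_{n_k}$, $L_k=\lceil n_k^{\gamma/2}\rceil\ge2$ and a constant $M_k=M>1+4/\gamma$. We can arrange that $\sum_lL_lr_l\le1$ and $\sum_{l>k}L_lr_l\le r_k/2$. Let

$$V_i=\sum_kr_k(\xi_{ik}-L_k/2),$$

where the $\xi_{ik}$ are independent binomial $(L_k,1/2)$ variables conditioned to have parity $\upsilon_k$. Each has mean $L_k/2$.

On the set of all such sums, with arbitrary digits $\xi_k\in\{0,\ldots,L_k\}$, define $\Theta=\frac1{16}\sum_kr_k(\xi_k\bmod2)$. If two digit sequences first differ at $k$, their sums differ by at least $r_k/2$, while the values of $\Theta$ differ by at most $r_k/8$. So $\Theta$ extends to a $\frac14$-Lipschitz map from $\mathbb R$ to $[0,1]$.

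Set $H_i=\Theta(\tilde V_{i-1})$ and $\tau_k=r_k/16$. Apart from lags 1 and 2, the model uses only the lags $ln_k$ and $ln_k+1$, with coefficients $O(r_k)$. If $k$ is the least index with $(M+2)n_k\ge n$, then $B_n\le A_n\le Ct_{n_k}\le Ct_n$, by the two monotonicity assumptions. Adding $2^{-j}$ to $a_j$ preserves the bound $B_n=O(t_n)$.

By (5.2), the middle term of (5.1) vanishes under $P_\upsilon$, so $X_i=K_i+\varepsilon_i$. Condition on the non-masking bits and on the digits of all levels other than $k$. Their law does not depend on $\upsilon_k$. The observations are then fixed translates of the independent variables $r_k(\xi_{ik}+N_i)$.

With $P=(1+z)/2$ and $Q=(1-z)/2$, the generating function of $\xi_{ik}+N_i$ is $(P^{L_k}\pm Q^{L_k})P^M$, the sign depending on $\upsilon_k$. On the unit circle, $|Q^{L_k}P^M|\le(M/L_k)^{M/2}$. By the Cauchy–Schwarz inequality and Parseval's identity, the distance in $(*)$ is at most

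$$n_k(L_k+M+1)^{1/2}(M/L_k)^{M/2}\to0.$$

Now (5.3) proves (i).

**Case (ii).** Choose disjoint intervals $I_k\subset[-1/2,1/2]$ and nonzero smooth functions $q_k$ supported in $I_k$. Take $M_k=2k$, $r_k=n_k^{-1/k}$ and

$$d_k(x)=r_k^5\,\frac{d^3}{dx^3}\{q_k(x)\cos(\pi x/r_k)\},\qquad\tau_k=\frac12\int d_k^2.$$

Below, $C_k$ denotes a constant independent of $n_k$. As $n_k\to\infty$, we have $\|d_k\|_\infty+\|\dot d_k\|_\infty\le C_kr_k$, and $\tau_k/r_k^4$ has a positive limit. So we can arrange that

$$\sum_k(\|d_k\|_\infty+\|\dot d_k\|_\infty)\le\tfrac14,\qquad\tau_k\ge n_k^{-5/k}.$$

Give $V_i$ the density $\cos^2(\pi x/2)+\sum_k\upsilon_kd_k(x)$ on $[-1,1]$. It is centered and has Fisher information bounded uniformly in $\upsilon$. Hence $(\mathcal B_1)$ holds, and $(\mathcal B_2)$ follows from the linearity of (5.1). Set $H_i=\sum_kH_{ik}$, where

$$H_{ik}=n_k^{-4}\sum_{n_k^4<j\le2n_k^4}\{1-u(X_{i-j-1})\}\,d_k(\tilde V_{i-j}).$$

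This function satisfies the bounds required after (5.1). By (5.2), $H_{ik}$ is an average of $n_k^4$ bounded independent variables $(1-U_{s-1})d_k(V_s)$. Its mean is $\upsilon_k\tau_k$ plus a constant free of $\upsilon$. Thus $\rho_\upsilon+EH_{ik}$ does not depend on $\upsilon_k$.

For $1\le i\le n_k$, the variable $H_{ik}$ depends only on the presample. Replace it by its mean in these $n_k$ equations. Shifting the noise by $t$ costs at most $C|t|$ in total variation. Coupling the observations one at a time, we see that the law of the sample changes by at most

$$C\sum_{i\le n_k}E|H_{ik}-EH_{ik}|\le C/n_k.$$

The identities $u(X_i)=U_i$ and (5.2) remain true for the modified process.

Now condition on the non-masking bits, on the indicators $1\{V_s\in I_k\}$, and on the values of those $V_s$ that lie outside $I_k$. Their law does not depend on $\upsilon_k$, and they determine $H_{il}$ for $l\ne k$ and $1\le i\le n_k$. The modified observations are then translates of the independent variables $V_i+r_kN_i$, by amounts that do not depend on $\upsilon_k$.

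Averaging $q(x)\cos(\pi x/r)$ over the shifts 0 and $r$ gives $\frac12\{q(x)-q(x-r)\}\cos(\pi x/r)$, and the same holds with the sine. Apply this $2k$ times to each of the four terms of $d_k$. The convolution of $d_k$ with the law of $r_kN_i$ thus has $L^1$ norm at most $C_kr_k^{2k}=C_kn_k^{-2}$.

The distance in $(*)$ is therefore at most $C_k/n_k$, which tends to zero if the $n_k$ are large enough. Since $\tau_k\ge n_k^{-5/k}$, (5.3) proves (ii). $\square$

**Remark 5.1.** *In the model of case (ii), Theorem 3.1 gives an efficient $\sqrt n$-consistent estimator as soon as the density is revealed. The distributions in case (i) are singular, as Theorem 4.1 allows. We do not determine the exact memory condition when the unknown noise is restricted to a class of smooth densities.*

## 6. Some examples

Let $(w_j)$ be known nonnegative weights with sum 1, and consider

$$X_i=\rho_1+\rho_2\sum_{j\ge1}w_jX_{i-j}+\Big(\theta_1+\theta_2\sum_{j\ge1}w_j|X_{i-j}|\Big)\varepsilon_i.$$

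Assumptions $(\mathcal A_1)$ and $(\mathcal A_2)$ hold with $\delta=1$ on compact subsets of

$$\{\theta_1>0,\ \theta_2>0,\ |\rho_2|+\theta_2\|\varepsilon_0\|_2<1\}.$$

If the noise has a density, neither series is almost surely constant. Under $(\mathcal B_1)$ the matrix $J$ is positive definite, so $(\mathcal B_2)$ follows. Theorem 3.1 therefore applies to every choice of weights, with for instance Laplace noise or Student noise with three degrees of freedom.

Suppose instead that the density is unknown, with mean 0 and variance 1, and that $|\rho_2|+\theta_2\|\varepsilon_0\|_4<1$ at $\psi_0$. Then Corollary 4.1 applies with Gaussian $f$ to all nonincreasing weights, such as $w_j\propto1/\{j\log^2(j+1)\}$.

ARCH($\infty$) models $\sigma_i^2=\omega(\psi)+\sum_jw_j(\psi)X_{i-j}^2$ correspond to $\delta=2$. Assumption $(\mathcal A_2)$ becomes $(E\varepsilon_0^4)^{1/2}\sum_jw_j(\psi)<1$, the restriction used by Bardet and Wintenberger (2009) for asymptotic normality. Integrated models such as FIGARCH are not covered.

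**Remark 6.1.** *Truncation cannot give these results. Let $X_i=\rho+c\sum_jj^{-\ell}X_{i-j}+\varepsilon_i$, with $1<\ell<3/2$, a small known $c>0$, $\rho>3$ and $\varepsilon_i$ uniform on $[-2,2]$. Then $X_i\ge1$, so the omitted term $c\sum_{j\ge i}j^{-\ell}X_{i-j}$ is at least $c'n^{1-\ell}$ for all $i\le n$, with $c'>0$. The truncated Gaussian and Laplacian estimators of $\rho$ are a mean and a median. Each exceeds its infinite-past version by at least $c'n^{1-\ell}$, so neither is $\sqrt n$-consistent. In particular, Theorem 3.3 in the arXiv version of Bardet, Boularouk and Djaballah (2017) needs a stronger condition than $\ell>1$.*
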